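# The cost of confining the interface in a Stackelberg–Nash Stefan problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** De Carvalho, Silva, de Sousa-Neto and Vieira obtained Stackelberg–Nash null controllability for the one-dimensional Stefan problem when the data are small in proportion to the width of the corridor allowed to the interface. We determine what the leader must pay beyond this range when the potential and the initial temperature vanish and the followers track a common target on a common interval meeting the leader's. Let $d_f>d_o\ge d_v>0$ be the distances from the interface to the leader's interval, the observation interval and the followers' control region. For a rectangular target of any fixed height, keeping the interface within $\delta$ of its initial position costs at least $\delta^{-\theta}$, up to logarithms, with an explicit $\theta\in(0,2]$. This bound is attained when the target is supported far enough from the initial and final times. If $d_o=d_v$, then $\theta=\min\{d_f/d_v-1,\,2\}$. The saturation is a nonlinear effect: a distant leader saves effort by inducing the followers to act as a high-gain feedback on the interface.

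*Keywords:* Stefan problem; Stackelberg–Nash strategies; cost of controllability; lower bounds; state constraints.

## 1. Introduction

When a material is cast, welded or frozen, the front between its phases often has to respect a tolerance. The front is driven by the heat flux, so every agent who heats or cools the material also moves it. We study the price of such a tolerance when the agents have different goals.

In $Q_\ell=\{(x,t):0<x<\ell(t),\ 0<t<T\}$, the temperature solves

$$
\begin{cases}
y_t-y_{xx}=f\mathbf 1_{\mathcal O}+v_1\mathbf 1_{\mathcal O_1}+v_2\mathbf 1_{\mathcal O_2}&\text{in }Q_\ell,\\
y(0,t)=y(\ell(t),t)=0&\text{in }(0,T),\\
y(x,0)=0&\text{in }(0,L).
\end{cases}\tag{1.1}
$$

The interface obeys the Stefan condition with latent heat $\beta>0$:

$$
\beta\ell'(t)=-y_x(\ell(t),t),\qquad \ell(0)=L.\tag{1.2}
$$

With a single objective, motion planning for Stefan problems was studied in [9], local null controllability in [10], and controllability to trajectories in [4]. The multi-objective problem was introduced by de Carvalho, Silva, de Sousa-Neto and Vieira [7]. We consider it with a common target $g$ and a common observation region $\mathcal O_d$.

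- **The leader $f$** must achieve $y(\cdot,T)=0$.
- **The follower $v_i$** minimizes, for a given $\mu_i>0$,

$$
J_i=\frac12\iint_{\mathcal O_d\times(0,T)}|y-g|^2+\frac{\mu_i}2\iint_{\mathcal O_i\times(0,T)}|v_i|^2 .
$$

As in [7, Definition 1.1], the followers take $f$ and $\ell$ as given. A *Nash equilibrium* is a pair $(v_1,v_2)$ in which each $v_i$ minimizes $J_i$, subject to (1.1), when the other is fixed.

Theorem 1.1 of [7] solves this problem for large $\mu_i$ and small data, with the interface in a prescribed corridor $\ell^*<\ell<B$. Its proof gives a control bounded linearly by the data. For the corridor $(L-\delta,L+\delta)$, the fixed-point argument in [7, Section 5] requires data of size $O(\beta\delta)$. We ask what happens when the data are fixed and the corridor narrows.

**Definition 1.1.** A control $f\in L^2(\mathcal O\times(0,T))$ is *$\delta$-admissible for $g$* if there are $\ell\in C^1([0,T])$ with $|\ell-L|<\delta$ and a Nash equilibrium for $(f,\ell)$ whose state satisfies (1.2) and $y(\cdot,T)=0$. The *cost* $\mathcal K(\delta,g)\in[0,\infty]$ is the infimum of $\|f\|_{L^2}$ over these controls.

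States belong to $H^{2,1}$, the space of functions with $u,u_x,u_{xx},u_t\in L^2$. No bound on $\ell'$ is imposed. As in [7], there is no sign constraint on $y$.

Throughout, $\mathcal O,\mathcal O_1,\mathcal O_2,\mathcal O_d$ are nonempty open subintervals of $(0,L)$. We set

$$
d_f=L-\sup\mathcal O,\qquad d_o=L-\sup\mathcal O_d,\qquad d_v=L-\sup(\mathcal O_1\cup\mathcal O_2),
$$

and assume

$$
\mathcal O\cap\mathcal O_d\ne\emptyset,\qquad d_f>d_o\ge d_v>0.\tag{G}
$$

This is a case of configuration (G1) in [7]. Define

$$
\theta=\max_{0\le s\le 1/d_o}\min\{s(d_f-d_o),\ 1+s(2d_v-d_o)\}.\tag{1.3}
$$

Then $0<\theta\le2$, and explicitly

$$
\theta=\begin{cases}
(d_f-d_o)/d_o&\text{if }d_f\le d_o+2d_v,\\
2d_v/d_o&\text{if }d_f\ge d_o+2d_v\text{ and }d_o\le2d_v,\\
(d_f-d_o)/(d_f-2d_v)&\text{if }d_f\ge d_o+2d_v\text{ and }d_o\ge2d_v.
\end{cases}
$$

**Theorem 1.1.** *Assume (G), and let $\mu_1,\mu_2,\beta>0$ be arbitrary.*

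*(1) Let $M>0$, $0\le t_1<t_2<T$ and $g=M\mathbf 1_{\mathcal O_d\times(t_1,t_2)}$. There is $C>0$ such that, for all small $\delta$,*

$$
\mathcal K(\delta,g)\ge\delta^{-\theta}|\log\delta|^{-C}.
$$

*(2) There is $T_0>0$, depending only on the geometry, $\mu_1,\mu_2$ and $\beta$, with the following property. If $T>2T_0$ and $g\in L^2(\mathcal O_d\times(0,T))$ vanishes for $t\notin[T_0,T-T_0]$, then there is $C>0$ such that, for all small $\delta$,*

$$
\mathcal K(\delta,g)\le\delta^{-\theta}|\log\delta|^{C}.
$$

Thus $\theta$ is the exact exponent for rectangular targets with $T_0\le t_1<t_2\le T-T_0$. It never exceeds $2$, however distant the leader is. In contrast, the problem linearized at rest has exponent at least $(d_f-d_o)/d_o$ (Section 6). When $d_f>d_o+2d_v$, linearization therefore predicts the wrong power, even though the target can be arbitrarily small and the interface hardly moves.

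Hierarchical control of partial differential equations goes back to Lions [14] and Díaz and Lions [8]. Exact controllability with Nash followers was developed in [3, 2], and prescribed moving domains are treated in [11]. The closest quantitative work concerns tracking for a single heat equation on a fixed interval. Bárcena-Petisco and Zuazua [5] bound the cost of approximate tracking from above, and Davron and Lissy [6] characterize the outputs that can be tracked exactly; see also [1]. We know of no earlier lower bound for the hierarchical Stefan problem.

The proof has three steps.

#### Step 1. Reduction to an optimality system

For fixed $(f,\ell)$, the Nash equilibria are the critical points of the strictly convex, coercive functional

$$
\tfrac12\|y-g\|^2_{L^2(\mathcal O_d\times(0,T))}+\sum_i\tfrac{\mu_i}2\|v_i\|^2 .
$$

Hence there is exactly one, for all $\mu_i>0$. Put $b=\mu_1^{-1}\mathbf 1_{\mathcal O_1}+\mu_2^{-1}\mathbf 1_{\mathcal O_2}$. The equilibrium is $v_i=-\phi\mathbf 1_{\mathcal O_i}/\mu_i$, where

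$$
\begin{cases}
y_t-y_{xx}+b\phi=f\mathbf 1_{\mathcal O},\qquad -\phi_t-\phi_{xx}=(y-g)\mathbf 1_{\mathcal O_d}\quad\text{in }Q_\ell,\\
y=\phi=0\ \text{ for }x\in\{0,\ell(t)\},\qquad y(\cdot,0)=0,\quad\phi(\cdot,T)=0.
\end{cases}\tag{1.4}
$$

#### Step 2. An inequality satisfied by every admissible control

A heat wave of time frequency $2k^2$ is damped by $e^{-kd}$ over a distance $d$. Testing (1.4) with such waves gives the following result.

**Theorem 1.2.** *Assume (G), and let $g$ be as in Theorem 1.1(1). There are $c,C>0$ and a set $\mathcal Z\subset[1,\infty)$ meeting every subinterval of $[0,\infty)$ of length $C$, all independent of $M,\beta,\delta$, with the following property. If $0<\delta\le d_v/2$ and $f$ is $\delta$-admissible, then for all $k\in\mathcal Z$,*

$$
cMk^{-5}e^{-kd_o}\le(\|f\|+\|g\|)\Big(e^{-kd_f}+\delta e^{-k(2d_v-\delta)}\Big)+\beta k^2\delta e^{k\delta}.\tag{1.5}
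$$

*Consequently, for every $C_0$ there are $C_1,\delta_0>0$ such that, for $\delta<\delta_0$, the bound $\|f\|\le C_0M$ forces $M\le C_1\beta\delta$.*

So the smallness condition of order $\beta\delta$ in [7] cannot be relaxed if the cost is to remain a fixed multiple of the data.

The left side of (1.5) is the disturbance that the target produces at the interface. The two terms in parentheses are the leader's two ways of removing it. One is to send heat across the distance $d_f$. The other is to let the adjoint state carry the displacement of the interface to the followers, whose response then travels back.

#### Step 3. Turning the followers into a feedback

To use the second mechanism, the leader makes $\phi$ close to $P(L-x)$ near the interface, with $P$ large, without changing $y$ there. A displacement $\eta=\ell-L$ then acts on the rest of the adjoint state as the boundary datum $P\eta$. This leads to the following system on $(0,L)\times\mathbb R$:

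$$
\begin{cases}
w_t-w_{xx}+br=F_1,\qquad -r_t-r_{xx}-w\mathbf 1_{\mathcal O_d}=PF_2-g,\\
w(L,t)=0,\qquad r(L,t)=P\eta(t),\qquad\beta\eta'(t)=-w_x(L,t).
\end{cases}\tag{1.6}
$$

Here $g$ is extended by zero, and $F=(F_1,F_2)$ will contain the nonlinear terms. We construct solutions with compact support in time by integrating in $x$ from the interface, as in the flatness method [13, 9]. The nonlinear terms are handled on shrinking time intervals, in the spirit of the source term method [15]. The leader control is then recovered by an algebraic cut-off of the kind used in [12].

Section 2 studies time-harmonic solutions, and Section 3 proves the lower bounds. Section 4 solves (1.6), and Section 5 proves the upper bound. Section 6 contains comments. A lemma on Fourier multipliers is proved in the appendix.

## 2. Time-harmonic solutions

Write $x_f=L-d_f$, $x_o=L-d_o$, $x_v=L-d_v$ and $b_0=b(x_v^-)>0$. Unlabelled norms are $L^2$ norms. The constants $c,C>0$ may depend on the geometry and on $\mu_1,\mu_2$. Further dependences are stated in each section.

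Consider

$$
i\omega W-W''+bR=H_1,\qquad -i\omega R-R''-W\mathbf 1_{\mathcal O_d}=H_2\qquad\text{in }(0,L).\tag{2.1}
$$

For $\omega$ in the double sector $\Sigma=\{\omega\neq0:|\operatorname{Im}\omega|\le|\operatorname{Re}\omega|\}$, set

$$
\kappa_\pm=\sqrt{\pm i\omega},\qquad z=\tfrac12(\kappa_++\kappa_-),\qquad k=\min_\pm\operatorname{Re}\kappa_\pm ,
$$

with principal square roots. Then $z=\sqrt{\pm\omega/2}$ for $\pm\operatorname{Re}\omega>0$, and $k=\operatorname{Re}z-|\operatorname{Im}z|$ is comparable to $|\omega|^{1/2}$. For real $\omega$ we have $z=k=\sqrt{|\omega|/2}$.

Let $G_\pm$ be the inverse of $\kappa_\pm^2-\partial_x^2$ with Dirichlet conditions, and let $h_\pm(x)=\sinh(\kappa_\pm x)/\sinh(\kappa_\pm L)$. If $W(0)=W(L)=0$, multiplying the first equation by $h_+$ gives

$$
W'(L)=\int_0^Lh_+(bR-H_1)\,dx.\tag{2.2}
$$

**Lemma 2.1.** *There is $k_0$ such that the following hold for $\omega\in\Sigma$ with $k\ge k_0$.*

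*(a) System (2.1) with zero Dirichlet data has a unique solution $(W_0,R_0)$, and*

$$
|W_0(x)|+|R_0(x)|\le\frac Ck\int_0^Le^{-k|x-x'|}|H(x')|\,dx',\qquad|\omega|\,\|(W_0,R_0)\|\le C\|H\|.
$$

*(b) The solution $(W_1,R_1)$ with $H=0$, $R_1(L)=1$ and the other three Dirichlet data zero satisfies $|W_1|+|R_1|\le Ce^{-k(L-x)}$.*

*(c) Its flux is*

$$
\mathcal G(\omega):=W_1'(L)=\frac{b_0}{2z}e^{-2zd_v}+O(k^{-3}e^{-2kd_v}).
$$

*(d) For $\omega=2k^2$,*

$$
\int_{\mathcal O_d}W_1\,dx=\frac{i}{2k^3}e^{-(1-i)kd_o}\big(\Pi(k)+O(1/k)\big),
$$

*where $\Pi\not\equiv0$ is a finite linear combination of functions $e^{iak}$, $a\in\mathbb R$.*

*These solutions are holomorphic in $\omega$. The statements hold with the same $k_0,C,\Pi$ if $L,d_o,d_v$ are all reduced by $\delta\in[0,d_v/2]$.*

*Proof.* The explicit kernels of $G_\pm$ are bounded by $Ck^{-1}e^{-k|x-x'|}$. Moreover,

$$
\int_0^Le^{-k|x-\xi|}e^{-k|\xi-x'|}\,d\xi\le Le^{-k|x-x'|}.
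$$

Hence the Neumann series in the coupling terms converges, each step gaining a factor $C/k$ in the kernel bound. This proves existence, uniqueness, holomorphy and the pointwise bound in (a). Young's inequality gives the $L^2$ bound.

The pair $(W_1,R_1-h_-)$ solves the Dirichlet problem with $H=(-bh_-,0)$, so $|W_1|\le Ck^{-1}e^{-k(L-x)}$. Since $R_1-h_-=G_-(W_1\mathbf 1_{\mathcal O_d})$, we obtain

$$
|R_1-h_-|\le Ck^{-2}e^{-k(L-x)},\qquad h_\pm=e^{-\kappa_\pm(L-x)}+O(e^{-kL}).\tag{2.3}
$$

This proves (b). For (c), insert (2.3) in (2.2), and use that $b=b_0$ immediately to the left of $x_v$ and $b=0$ to its right.

For (d), write $\int_{\mathcal O_d}W_1=-\int bR_1V$ with $V=G_+\mathbf 1_{\mathcal O_d}$. We have $|V|\le Ck^{-2}e^{-k(x-x_o)_+}$. Thus replacing $R_1$ by $e^{-\kappa_-(L-x)}$ changes the integral by $O(k^{-4}e^{-kd_o})$. Next, $V$ differs from

$$
V_\infty(x)=\kappa_+^{-2}\begin{cases}1-\frac12e^{-\kappa_+(x_o-x)},&x<x_o,\\ \frac12e^{-\kappa_+(x-x_o)},&x>x_o,\end{cases}
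$$

by at most $C\big(e^{-k(x-\inf\mathcal O_d)_+}+e^{-k(d_o+L-x)}\big)$. The contribution of this difference is exponentially smaller than $e^{-kd_o}$. Integrating with $\kappa_\pm=(1\pm i)k$ gives (d), with

$$
\Pi(k)=\Big(\frac14+\frac i2\Big)b(x_o^-)+\frac k2\int_{x_o}^{x_v}b(x)e^{-2ik(x-x_o)}\,dx.
$$

Since $b$ is a step function, $\Pi$ has the stated form. If $x_o=x_v$, it is a nonzero constant. Otherwise the coefficient of $e^{-2ik(x_v-x_o)}$ is $ib_0/4\ne0$. All estimates are uniform when the right endpoint ranges over $[L-d_v/2,L]$. ∎

## 3. Lower bound for the cost

In this section constants may also depend on $T,t_1,t_2$. Let $f$ be $\delta$-admissible, with $\delta\le d_v/2$, and put $\mathcal E=\|f\|+\|g\|$. We first need a bound that does not involve the speed of the interface.

**Lemma 3.1.** *For all $t\in[0,T]$, we have $\|\phi(\cdot,t)\|\le C\mathcal E$ and $|\phi(L-\delta,t)|\le C\delta\mathcal E$.*

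*Proof.* Integrating $\frac d{dt}\int y\phi\,dx$ over $(0,T)$ gives

$$
\iint b\phi^2+\iint_{\mathcal O_d\times(0,T)}y(y-g)=\iint_{\mathcal O\times(0,T)} f\phi .
$$

Put $X=\|y-g\|_{L^2(\mathcal O_d\times(0,T))}$. Since $\phi$ vanishes on the moving boundary, the energy inequality gives $\sup_t\|\phi(\cdot,t)\|\le CX$, whatever $\ell'$ is. Hence $X^2\le\|g\|X+C\|f\|X$, which proves the first bound.

By the maximum principle, $|\phi|\le\bar\phi$, where $\bar\phi$ solves the backward Dirichlet problem on $(0,L+\delta)$ with source $|y-g|\mathbf 1_{\mathcal O_d}$ and zero final datum. The interval $[L-\delta,L+\delta]$ is at distance at least $d_v/2$ from this source. Heat kernel bounds therefore give $|\bar\phi_x|\le CX$ there. As $\bar\phi(L+\delta,t)=0$, the second bound follows. ∎

### 3.1. Proof of Theorem 1.2

Take $(W_1,R_1)$ from Lemma 2.1 on the interval $(0,L-\delta)$, with $\omega=2k^2$. Continue $R_1$ to the right as a solution of $R''=-i\omega R$. This equation and (b) give $|R_1'(L-\delta)|\le Ck$, so $|R_1|\le Ce^{2k\delta}$ on $[L-\delta,L+\delta]$.

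Multiply the first equation of (1.4) by $e^{i\omega t}R_1$ and integrate over $Q_\ell$. Multiply the second by $e^{i\omega t}W_1$ and integrate over $(0,L-\delta)\times(0,T)$. Adding, and using (1.2) and $y(\cdot,T)=0$, we find

$$
\begin{aligned}
M(e^{i\omega t_2}-e^{i\omega t_1})\alpha(\omega)+\Xi(\omega)
={}&\iint_{\mathcal O\times(0,T)} fe^{i\omega t}R_1-\mathcal G\int_0^Te^{i\omega t}\phi(L-\delta,t)\,dt\\
&-\beta\int_0^Te^{i\omega t}R_1(\ell(t))\ell'(t)\,dt,
\end{aligned}\tag{3.1}
$$

where

$$
\alpha(\omega)=\frac1{i\omega}\int_{\mathcal O_d}W_1\,dx,\qquad\Xi(\omega)=\int_0^{L-\delta}\phi(x,0)W_1(x)\,dx.
$$

In the last term of (3.1), write $R_1(\ell)\ell'=\frac d{dt}\int_L^{\ell(t)}R_1\,dx$ and integrate by parts. By Lemmas 2.1 and 3.1, the right side of (3.1) is at most

$$
Ce^{k\delta}\Big[\mathcal E\big(e^{-kd_f}+\delta e^{-k(2d_v-\delta)}\big)+\beta k^2\delta e^{k\delta}\Big]\tag{3.2}
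$$

in modulus.

We remove the unknown term $\Xi$ by a finite difference of high order. Put $n=\lfloor k/\sqrt{\log k}\rfloor$, $\omega_j=2k^2+j\pi/t_2$, and

$$
\mathcal Du=2^{-n}\sum_{j=0}^n(-1)^j\binom nju(\omega_j).
$$

For $j\le n$ we have $\sqrt{\omega_j/2}=k+o(1)$ as $k\to\infty$. So $\mathcal D$ preserves the bound (3.2), up to a constant.

The function $\Xi$ is holomorphic and bounded by $C\mathcal E$ on the disc $|\omega-2k^2|\le k^2$. For large $k$, Cauchy's estimates give

$$
|\mathcal D\Xi|\le C\mathcal E\Big(\frac{n\pi}{t_2k^2}\Big)^n\le C\mathcal Ek^{-n}\le C\mathcal Ee^{-kL},
$$

which is also bounded by (3.2).

By Lemma 2.1(d) and the uniform continuity of $\Pi$,

$$
\alpha(\omega_j)=\tfrac14k^{-5}e^{-(1-i)k(d_o-\delta)}\big(\Pi(k)+o(1)\big),
$$

uniformly in $j\le n$ and $\delta$. Also $|\mathcal D(e^{i\omega t})|=|\sin(\pi t/2t_2)|^n$, which equals $1$ at $t_2$ and tends to $0$ at $t_1$. Thus $\mathcal D$ applied to the first term of (3.1) has modulus

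$$
\tfrac14Mk^{-5}e^{-k(d_o-\delta)}\big(|\Pi(k)|+o(1)\big).
$$

The mean of $|\Pi|^2$ over an interval tends to a positive limit as the length grows, uniformly in the position of the interval. For small $c_1$ and large $k_1$, the set $\mathcal Z=\{k\ge k_1:|\Pi(k)|\ge c_1\}$ therefore has bounded gaps, and (1.5) holds on it.

Finally, suppose that $\|f\|\le C_0M$. Since $d_f>d_o$, we can fix $k\in\mathcal Z$, depending on $C_0$, so that $\mathcal Ee^{-kd_f}$ is at most a quarter of the left side of (1.5). For small $\delta$ the same holds for the next term. What remains is $M\le C_1\beta\delta$. ∎

### 3.2. Proof of Theorem 1.1: case (1)

Let $s>0$ attain the maximum in (1.3), and put $\lambda=|\log\delta|$. Choose $k\in\mathcal Z$ with

$$
k=s\lambda-\frac8{d_o}\log\lambda+O(1).
$$

Then $e^{k\delta}\le C$. Since $sd_o\le1$, we have $k^{-5}e^{-kd_o}\ge c\lambda^3\delta$, so the last term of (1.5) is absorbed for small $\delta$. Therefore

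$$
\|f\|+\|g\|\ge cMk^{-5}\min\big\{e^{k(d_f-d_o)},\ \delta^{-1}e^{k(2d_v-d_o)}\big\}\ge cM\lambda^{-C}\delta^{-\theta}.
$$

As $\theta>0$, the assertion follows. ∎

## 4. Solving the linear feedback system

Let $\varepsilon>0$ be small, and set

$$
\Lambda=\log(1/\varepsilon),\qquad P=\varepsilon^{-\theta},\qquad\mathcal L=(L-1/\Lambda,L),\qquad\mathcal O_*=(x_f-1/\Lambda,x_f).
$$

Note that $1\le P\le\varepsilon^{-2}$. Constants may now depend on $\beta$, but not on $\varepsilon$ or $T$. We write $X\lesssim Y$ for $X\le C\Lambda^CY$.

In (1.6), the data $g$ and $F$ are square integrable, compactly supported in time, and supported in space in $\mathcal O_d$ and $\mathcal L$ respectively. No condition is imposed at $x=0$. For $U=(w,r,\eta)$, put

$$
\begin{aligned}
\|U\|_{\mathcal X}&=\|\eta\|_{H^1(\mathbb R)}+\|w\|_{H^{2,1}(\mathcal L\times\mathbb R)}+P^{-1}\|r\|_{H^{2,1}(\mathcal L\times\mathbb R)},\\
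\|U\|_{\mathcal Y}&=P^{-1}\|(w,r)\|_{H^{2,1}((0,L)\times\mathbb R)}.
\end{aligned}
$$

A *solver of range $\tau$* is a linear map from data to solutions for which both quantities are finite, such that data supported in a time interval $[t',t'']$ give a solution supported in $[t'-\tau,t''+\tau]$.

**Proposition 4.1.** *There is $\tau_*\ge1$ such that the following hold for all small $\varepsilon$.*

*(1) For $F=0$, there is a solver of range $\tau_*$ with $\|U\|_{\mathcal X}\lesssim\varepsilon\|g\|$ and $\|r\|_{L^2(\mathcal O_*\times\mathbb R)}\lesssim P\|g\|$.*

*(2) For $g=0$, there is a solver of range $\tau_*$ with $\|U\|_{\mathcal X}+\|U\|_{\mathcal Y}\lesssim\varepsilon^{-1/4}\|F\|$.*

*(3) For $g=0$ and each $\tau\in(0,1]$, there is a solver of range $\tau$ with $\|U\|_{\mathcal X}+\|U\|_{\mathcal Y}\le e^{C(\Lambda+\tau^{-2})}\|F\|$.*

*(4) For $F=0$, the two partial differential equations in (1.6) have a solution $(y^\flat,\phi^\flat)\in H^{2,1}((0,L)\times\mathbb R)^2$ that is independent of $\varepsilon$, has range $1$, and vanishes at $x=0$. No condition at $x=L$ is required here.*

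Compact support in time will come from the next lemma, proved in Appendix A. Let

$$
\Omega(\omega_*,\nu)=\{\omega\in\mathbb C:\ |\operatorname{Re}\omega|\ge\omega_*,\ |\operatorname{Im}\omega|\le\nu|\operatorname{Re}\omega|^{1/2}\}.
$$

**Lemma 4.1.** *For each $N\ge1$ there is $C_N$ with the following property. Let $\tau>0$ and $\omega_*\ge C_N(1+\tau^{-4})$. Let $m$ be a Banach-valued function, holomorphic near $\Omega(\omega_*,5N/\tau)$ and bounded by $1$ on this set. Then there is an entire function $\tilde m$ with $\|\tilde m(\omega)\|\le Ce^{\tau|\operatorname{Im}\omega|}$ such that, on the real line,*

$$
\begin{aligned}
\|\tilde m(\omega)-m(\omega)\|&\le Ce^{-N|\omega|^{1/2}}&&\text{if }|\omega|\ge2\omega_*,\\
\|\tilde m(\omega)\|&\le C\sup_{\xi\in\mathbb R,\ \omega_*\le|\xi|\le4\omega_*}\|m(\xi)\|+Ce^{-N\omega_*^{1/2}}&&\text{if }|\omega|\le2\omega_*.
\end{aligned}
$$

*The constant $C$ is absolute.*

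### 4.1. The closed loop at a fixed frequency

The Fourier transform in time turns (1.6) into (2.1) with $H=(\hat F_1,P\hat F_2-\hat g)$. Adding Dirichlet conditions at $x=0$ gives the solution $U^{\rm cl}=(W,R,\hat\eta)$, where

$$
(W,R)=(W_0,R_0)+P\hat\eta\,(W_1,R_1),\qquad\hat\eta=-\frac{W_0'(L)}{\Delta},\qquad\Delta=i\beta\omega+P\mathcal G.\tag{4.1}
$$

The two terms of $\Delta$ cannot cancel near the real axis. Indeed, $|\operatorname{Im}z|\le\nu$ on $\Omega(\omega_*,\nu)$. For a small fixed $\nu_0$ and large $\omega_*$, Lemma 2.1(c) gives $|\arg\mathcal G|\le\pi/8$ on $\Omega(\omega_*,\nu_0)$, while $|\arg(i\omega)|\le3\pi/4$. Hence

$$
|\Delta|\ge c\big(|\omega|+Pk^{-1}e^{-2kd_v}\big)\quad\text{on }\Omega(\omega_*,\nu_0).\tag{4.2}
$$

On $\Sigma\cap\{k\ge\Lambda/d_v\}$ we have $P|\mathcal G|\le C$, so $|\Delta|\ge c|\omega|$ there too. On both regions, the operator

$$
m(\omega):H\mapsto(\hat\eta,R'(L))\in\mathbb C^2
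$$

is holomorphic. By Lemma 2.1 and the equations, it satisfies $\|m\|\le CP$.

For real $\omega$, define

$$
[U]_{\mathcal X}=(1+|\omega|)\big(|\hat\eta|+\|W\|_{L^2(\mathcal L)}+P^{-1}\|R\|_{L^2(\mathcal L)}\big),\qquad[U]_{\mathcal Y}=\frac{1+|\omega|}{P}\|(W,R)\|.
$$

The equations control $W''$ and $R''$. By Plancherel's theorem, it therefore suffices to estimate these two quantities.

**Lemma 4.2.** *Let $q(k)=e^{-kd_o}/(1+Pe^{-2kd_v})$. For real $\omega$ with $|\omega|$ larger than a fixed constant,*

$$
[U^{\rm cl}]_{\mathcal X}\lesssim\|\hat F\|+(q(k)+\varepsilon)\|\hat g\|,\qquad[U^{\rm cl}]_{\mathcal Y}\lesssim\|\hat F\|+\|\hat g\|.
$$

*Moreover, $q(k)\le\varepsilon$ for $k\ge\theta\Lambda/(d_f-d_o)$.*

*Proof.* Suppose first that $k\le6\Lambda/d_v$. Then powers of $k$ are $\lesssim1$, and $e^{k/\Lambda}\le C$. By (2.2) and Lemma 2.1(a),

$$
|W_0'(L)|\le C(1+Pe^{-2kd_v})\|\hat F\|+Ce^{-kd_o}\|\hat g\|.
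$$

For the last term we used $(L-x)+|x-x'|\ge d_o$ for $x'\in\mathcal O_d$. By (4.2),

$$
|\hat\eta|\lesssim\|\hat F\|+q(k)\|\hat g\|.
$$

In $\mathcal L$, the function $W$ solves $i\omega W-W''=\hat F_1$ with Cauchy data $(0,-i\beta\omega\hat\eta)$ at $L$, so it obeys the same bound. Also in $\mathcal L$,

$$
P^{-1}|R|\le C\big(\|\hat F\|+P^{-1}e^{-kd_o}\|\hat g\|+|\hat\eta|\big),
$$

and $P^{-1}e^{-kd_o}\le2q(k)$. This proves the first estimate in this range.

Now let $k\ge6\Lambda/d_v$. Then $Pe^{-kd_v/2}\le1$ and $k^2e^{-kd_v/2}\le C\varepsilon$, while $\mathcal L$ is at distance at least $d_v/2$ from $(0,x_v)$. Lemma 2.1(a) gives $|R_0|\le C(\|\hat F\|+\|\hat g\|)$ on $(0,x_v)$. By (2.2),

$$
|\omega||\hat\eta|\le C(\|\hat F\|+\varepsilon\|\hat g\|).
$$

Hence $|R|\le C(\|\hat F\|+\|\hat g\|)$ on $(0,x_v)$ as well. The formula $W=G_+(\hat F_1-bR)$ and Lemma 2.1(a) now give

$$
|\omega|\|W\|_{L^2(\mathcal L)}+P^{-1}|\omega|\|R_0\|_{L^2(\mathcal L)}\le C(\|\hat F\|+\varepsilon\|\hat g\|).
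$$

With (4.1), this completes the first estimate. The second follows from $[U^{\rm cl}]_{\mathcal Y}\le C(P^{-1}\|H\|+|\omega||\hat\eta|)$.

Finally, write $k=s\Lambda$ with $s(d_f-d_o)>\theta$. If $s\ge1/d_o$, then $q\le e^{-kd_o}\le\varepsilon$. Otherwise (1.3) forces $1+s(2d_v-d_o)\le\theta$, so $q\le P^{-1}e^{k(2d_v-d_o)}\le\varepsilon$. The endpoint follows by continuity. ∎

### 4.2. Proof of Proposition 4.1

For $Z\in\mathbb C^2$, let $S_\omega(Z,H)=(W,R,Z_1)$, where $(W,R)$ solves (2.1) with

$$
W(L)=0,\quad W'(L)=-i\beta\omega Z_1,\quad R(L)=PZ_1,\quad R'(L)=Z_2.
$$

This linear operator is entire in $\omega$, and Gronwall's inequality gives

$$
\|(W,R)\|_{H^2(0,L)}\le CPe^{C|\omega|^{1/2}}(|Z|+\|H\|).\tag{4.3}
$$

We have $U^{\rm cl}=S_\omega(mH,H)$. We also use $U^0=S_\omega(0,H)$, which keeps the interface at rest. For real $\omega$ we have $|\sinh(\kappa_\pm x)/\kappa_\pm|\le xe^{kx}$ when $x\ge0$. Gronwall's inequality then bounds the components of $U^0$:

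$$
|W(x)|+|R(x)|\le C\int_x^Le^{k(x'-x)}|H(x')|\,dx'.\tag{4.4}
$$

Each solver will have the form

$$
\hat U(\omega)=S_\omega\big(\tilde m(\omega)H(\omega),H(\omega)\big),\tag{4.5}
$$

with $\tilde m$ supplied by Lemma 4.1. We use the Paley–Wiener theorem in the following form: a Hilbert-valued entire function of exponential type at most $s$ that is square integrable on $\mathbb R$ is the Fourier transform of a function supported in $[-s,s]$. The factor in (4.3) does not change exponential type. After a translation in time, it follows that (4.5) has range $\tau$ as soon as it is estimated on the real line. Taking real parts gives real solutions.

**Cases (1) and (2).** Put $k_*=\theta\Lambda/(d_f-d_o)$ in case (1), and $k_*=\Lambda/(4L)$ in case (2). Let $\omega_*=k_*^2/8$, $A\ge2L$ and $\nu=\min\{\nu_0,1/A\}$. The function

$$
\Theta(\omega)=\big(1+e^{-A(z-k_*)}\big)^{-1}
$$

is holomorphic and bounded by $1$ on $\Omega(\omega_*,\nu)$, because $A|\operatorname{Im}z|\le1$ there. Set $\Theta=0$ on $(-\omega_*,\omega_*)$. On the real line,

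$$
0\le\Theta\le\min\{1,e^{-A(k_*-k)}\},\qquad1-\Theta\le\min\{1,e^{-A(k-k_*)}\}.\tag{4.6}
$$

Apply Lemma 4.1 to $\Theta m$, normalized by its bound $CP$, with $\tau=5N/\nu$. Since $k\le k_*/2$ for real $|\omega|\le4\omega_*$, we get

$$
\|\tilde m-\Theta m\|\le CP\begin{cases}e^{-N|\omega|^{1/2}},&|\omega|\ge2\omega_*,\\ e^{-Ak_*/2}+e^{-Nk_*/3},&|\omega|\le2\omega_*.\end{cases}
$$

Formula (4.5) becomes

$$
\hat U=\Theta U^{\rm cl}+(1-\Theta)U^0+S_\omega\big((\tilde m-\Theta m)H,0\big).
$$

Recall that $k_*$ is a fixed multiple of $\Lambda$ and that $P\le\varepsilon^{-2}$. By (4.3), we can fix $A$ and $N$, independently of $\varepsilon$, so that the last term satisfies

$$
[\,\cdot\,]_{\mathcal X}+[\,\cdot\,]_{\mathcal Y}\le\varepsilon(\|\hat F\|+\|\hat g\|).
$$

This fixes $\tau$ in each case. Let $\tau_*\ge1$ bound both values.

In case (1), we have $q(k)\le e^{(k_*-k)d_o}q(k_*)$ for $k\le k_*$. Lemma 4.2 and (4.6) give $\Theta q\le\varepsilon$ for all $k$, so $\Theta[U^{\rm cl}]_{\mathcal X}\lesssim\varepsilon\|\hat g\|$. By (4.4), $U^0$ vanishes for $x>x_o$, so $[U^0]_{\mathcal X}=0$. On $\mathcal O_*$, the term $(1-\Theta)U^0$ is bounded by

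$$
C(1-\Theta)e^{k(d_f-d_o+1/\Lambda)}\|\hat g\|\le Ce^{k_*(d_f-d_o)}\|\hat g\|=CP\|\hat g\|.
$$

Together with the bound on $[U^{\rm cl}]_{\mathcal Y}$, this proves (1).

In case (2), the first component of $U^0$ in $\mathcal L$ depends only on $\hat F_1$. Thus (4.4) and (4.6) give

$$
(1-\Theta)\big([U^0]_{\mathcal X}+[U^0]_{\mathcal Y}\big)\le C(1-\Theta)(1+k^2)e^{kL}\|\hat F\|\lesssim\varepsilon^{-1/4}\|\hat F\|.
$$

Lemma 4.2 handles $\Theta U^{\rm cl}$, and (2) follows.

**Cases (3) and (4).** Fix $N$ larger than the constant in the exponent of (4.3). Take $\omega_*=C'(\Lambda^2+\tau^{-4})$, with $C'\ge C_N$ so large that

$$
\Omega(\omega_*,5N/\tau)\subset\Sigma\cap\{k\ge\Lambda/d_v\}.
$$

Apply Lemma 4.1 to $m$, again normalized. For $|\omega|\ge2\omega_*$, we have $\hat U=U^{\rm cl}+S_\omega((\tilde m-m)H,0)$, so

$$
[\hat U]_{\mathcal X}+[\hat U]_{\mathcal Y}\lesssim P^3\|\hat F\|.
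$$

For $|\omega|\le2\omega_*$, estimate (4.3) bounds the same quantity by $CP^3e^{C\omega_*^{1/2}}\|\hat F\|$. This proves (3).

For (4), use the bounded multiplier $H\mapsto(W_0'(0),R_0'(0))$, with $\tau=1$ and $\omega_*$ a large constant. Solve the Cauchy problem from $x=0$, with zero values and with derivatives $\tilde mH$. The same two estimates apply, with Lemma 2.1(a) in place of Lemma 4.2 and with no dependence on $P$. ∎

## 5. Solving the Stefan problem in a narrow corridor

We now prove Theorem 1.1(2). We begin with the choice of $T_0$. Put

$$
\varpi_j=\varepsilon^{(3/2)^{j+1}},\qquad j\ge0.
$$

With $C$ from Proposition 4.1(3), fix $j_0\ge1$ such that $C(1+j^4)\le\frac15(3/2)^{j+1}$ for $j\ge j_0$.

- For $j<j_0$, let $\mathcal R_j$ be the solver of case (2), with range $\tau_j=\tau_*$.
- For $j\ge j_0$, let $\mathcal R_j$ be the solver of case (3), with range $\tau_j=j^{-2}$.

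For small $\varepsilon$ and all $j$,

$$
\|\mathcal R_jF\|_{\mathcal X}+\|\mathcal R_jF\|_{\mathcal Y}\le\varpi_j^{-1/5}\|F\|.\tag{5.1}
$$

Set $T_0=1+\tau_*+\sum_{j\ge0}\tau_j$, which is finite and independent of $\varepsilon$. Let $T$ and $g$ be as in the theorem. From here on, constants may depend on them.

#### Step 1. Flattening the interface

Choose a smooth $\zeta$ on $[0,L]$ that vanishes outside $\mathcal L\cup\{L\}$, equals $1$ near $L$, and satisfies $|\zeta^{(j)}|\le C\Lambda^j$ for $j\le2$. Under the change of variables $x=\xi+\eta(t)\zeta(\xi)$, the expression $\pm u_t-u_{xx}$ becomes $\pm u_t-u_{\xi\xi}-\mathcal N_\pm(\eta,u)$, where

$$
\mathcal N_\pm(\eta,u)=\Big(\frac1{(1+\eta\zeta')^2}-1\Big)u_{\xi\xi}-\frac{\eta\zeta''u_\xi}{(1+\eta\zeta')^3}\pm\frac{\eta'\zeta u_\xi}{1+\eta\zeta'}.
$$

Put $\mathcal N(U)=(\mathcal N_+(\eta,w),\mathcal N_-(\eta,r/P))$. This map is local in time, vanishes at $U=0$, and takes values supported in $\mathcal L$. We have

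$$
\|\eta\|_\infty\le C\|\eta\|_{H^1},\qquad\sup_t\|u_\xi\|_{L^2(\mathcal L)}\lesssim\|u\|_{H^{2,1}(\mathcal L\times\mathbb R)}.
$$

Consequently, whenever $\|U\|_{\mathcal X},\|U'\|_{\mathcal X}\le\varepsilon^{1/2}$,

$$
\|\mathcal N(U)-\mathcal N(U')\|\lesssim(\|U\|_{\mathcal X}+\|U'\|_{\mathcal X})\|U-U'\|_{\mathcal X}.\tag{5.2}
$$

#### Step 2. The fixed point

Let $s_0=T/2-T_0+\tau_*$ and $s_{j+1}=s_j+\tau_j$, so that $s_j\uparrow T/2-1$. Define

$$
I_0=\{|t-T/2|\le s_0\},\qquad I_j=\{s_{j-1}<|t-T/2|\le s_j\}\quad(j\ge1).
$$

Let $\mathcal B$ be the complete metric space of functions $F$ supported in $\mathcal L\times[1,T-1]$ with

$$
\|F\|_*:=\sup_j\varpi_j^{-1}\|F\mathbf 1_{I_j}\|\le1.
$$

Let $U_g$ be the solution given by Proposition 4.1(1). It is supported in $I_0$. For $F\in\mathcal B$, the series

$$
U[F]=U_g+\sum_{j\ge0}\mathcal R_j(F\mathbf 1_{I_j})
$$

converges by (5.1). It solves (1.6), is supported in $[1,T-1]$, and satisfies

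$$
\|U[F]\|_{\mathcal X}\lesssim\varepsilon,\qquad\|r\|_{L^2(\mathcal O_*\times\mathbb R)}\lesssim P.\tag{5.3}
$$

By (5.2),

$$
\|\mathcal N(U[F])\mathbf 1_{I_0}\|\lesssim\varepsilon^2=\varepsilon^{1/2}\varpi_0.
$$

On $I_j$ with $j\ge1$, only the terms of index at least $j-1$ contribute. Their sum has $\mathcal X$-norm at most $2\varpi_{j-1}^{4/5}$. Therefore, uniformly in $j$,

$$
\|\mathcal N(U[F])\mathbf 1_{I_j}\|\lesssim\varpi_{j-1}^{8/5}=\varpi_{j-1}^{1/10}\varpi_j.
$$

By linearity of the solvers and (5.2), the same bounds hold for $\mathcal N(U[F])-\mathcal N(U[F'])$, with an additional factor $\|F-F'\|_*$. Thus $F\mapsto\mathcal N(U[F])$ is a contraction of $\mathcal B$ for small $\varepsilon$. Let $(w,r,\eta)$ correspond to its fixed point.

We check that $\eta\in C^1$. Where $\zeta=1$, we have $w_t-w_{\xi\xi}=\eta'w_\xi$. Multiplying $w$ by a cut-off equal to $1$ near $L$ gives a solution of the Dirichlet heat equation whose source has $L^2$ norm at most $C_\varepsilon(1+|\eta'(t)|)$. The heat semigroup maps $L^2$ to $C^1$ with norm $O(t^{-3/4})$, so

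$$
|\eta'(t)|\le C_\varepsilon\int_0^t(t-s)^{-3/4}(1+|\eta'(s)|)\,ds.
$$

The singular Gronwall inequality gives $\eta'\in L^\infty$. Duhamel's formula then shows that $\eta'$ is continuous.

Return to the variable $x$, with $\ell=L+\eta$. The functions $w,r$ now solve the two equations of (1.6) with $F=0$ in $Q_\ell$. On $x=\ell(t)$ they satisfy $w=0$, $r=P\eta$ and $\beta\ell'=-w_x$.

#### Step 3. Raising the adjoint state

Choose $\sigma\in C_c^\infty(0,T)$ of Gevrey order $5/4$, equal to $1$ near $[1,T-1]$. Then $|\hat\sigma(\omega)|\le Ce^{-|\omega|^{2/3}}$ on $\mathbb R$. Let $(\hat Y,\hat\Phi)$ solve (2.1) with $H=0$ and

$$
\hat Y(L)=\hat Y'(L)=\hat\Phi(L)=0,\qquad\hat\Phi'(L)=-\hat\sigma.
$$

The decay of $\hat\sigma$ dominates the growth $e^{C|\omega|^{1/2}}$ of the Cauchy problem. By the Paley–Wiener theorem, $Y$ and $\Phi$ belong to $H^{2,1}$ and are compactly supported in time in $(0,T)$. They do not depend on $\varepsilon$. For $x>x_v$,

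$$
Y=0,\qquad\Phi(x,t)=\sum_{n\ge0}(-1)^n\sigma^{(n)}(t)\frac{(L-x)^{2n+1}}{(2n+1)!}.
$$

These formulas extend the solution beyond $x=L$. In particular, $\Phi=L-x$ for $x>x_v$ and $t\in[1,T-1]$.

Set $y^\sharp=PY+w$ and $\phi^\sharp=P\Phi+r$. For $t\in[1,T-1]$,

$$
\phi^\sharp(\ell(t),t)=-P\eta+P\eta=0.
$$

At other times $\ell=L$ and $r=0$, so $\phi^\sharp$ again vanishes on the interface. Hence $(y^\sharp,\phi^\sharp,\ell)$ satisfies (1.2) and (1.4) with $f=0$, except for the conditions at $x=0$. Both functions vanish near $t=0$ and $t=T$.

#### Step 4. Construction of the leader control

By (G), for small $\varepsilon$ we have $\mathcal O_*\subset\mathcal O\cap\mathcal O_d$, and $b$ is constant on $\mathcal O_*$. Take $(y^\flat,\phi^\flat)$ from Proposition 4.1(4), and put $u=\phi^\sharp-\phi^\flat$. In $\mathcal O_*\times\mathbb R$,

$$
y^\sharp-y^\flat=-u_t-u_{xx},\qquad -u_{tt}+u_{xxxx}+bu=0.
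$$

Thus $\hat u''''+(\omega^2+b)\hat u=0$, with $\omega^2+b\ge0$. Rescale $\mathcal O_*$ to unit length and apply Caccioppoli's inequality repeatedly. It follows that $u$ is smooth in the interior and that, on the middle third of $\mathcal O_*$,

$$
\|\partial_x^ju\|\le C\Lambda^j\|u\|_{L^2(\mathcal O_*\times\mathbb R)}\lesssim P\qquad(j\le3).
$$

The last bound uses (5.3).

Let $\chi(x)$ rise smoothly from $0$ to $1$ within that middle third, with $|\chi^{(j)}|\le C\Lambda^j$ for $j\le4$. Define $(y,\phi)$ to be $(y^\flat,\phi^\flat)$ to the left of $\mathcal O_*$ and $(y^\sharp,\phi^\sharp)$ to its right. In $\mathcal O_*$, set

$$
\phi=\phi^\flat+\chi u,\qquad y=y^\flat-(\partial_t+\partial_x^2)(\chi u).
$$

Then (1.2), (1.4) and $y(\cdot,T)=0$ hold with

$$
f=(-\partial_t^2+\partial_x^4+b)(\chi u)=\partial_x^4(\chi u)-\chi\,\partial_x^4u.
$$

This control is supported in $\mathcal O_*$ and satisfies $\|f\|\lesssim P=\varepsilon^{-\theta}$. By (5.3), $\|\ell-L\|_\infty\lesssim\varepsilon$. Taking $\varepsilon=\delta|\log\delta|^{-C'}$ with $C'$ large makes $f$ a $\delta$-admissible control of the required size. Theorem 1.1 is proved. ∎

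## 6. Comments and Conclusions

- **The linearized problem.** Replace $Q_\ell$ by $(0,L)\times(0,T)$ in (1.4), define $\eta$ by $\beta\eta'=-y_x(L,t)$ and $\eta(0)=0$, and require $|\eta|<\delta$. The argument of Section 3 applies with test functions on $(0,L)$. The term containing $\mathcal G$ in (3.1) now vanishes, and we obtain
$$
cMk^{-5}e^{-kd_o}\le(\|f\|+\|g\|)e^{-kd_f}+\beta k^2\delta.
$$
The cost is therefore at least $\delta^{-(d_f-d_o)/d_o}$, up to logarithms. For example, let $d_o=d_v=d_f/10$ and $T_0\le t_1<t_2\le T-T_0$. Up to logarithms, the linearized problem costs at least $\delta^{-9}$, while the Stefan problem costs $\delta^{-2}$.

- **Large targets in a fixed corridor.** Fix $\delta\le d_v/2$ with $d_o+\delta<2d_v$, and let $M\to\infty$. Choose $k=(\log M-8\log\log M)/(d_o+\delta)+O(1)$ in (1.5). This gives
$$
\mathcal K(\delta,g)\ge M^{1+\gamma}(\log M)^{-C},\qquad\gamma=\frac{\min\{d_f-d_o,\ 2d_v-d_o-\delta\}}{d_o+\delta}>0.
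$$
In these configurations, no global version of [7, Theorem 1.1] can have a cost linear in the data.

- **Different targets.** If $\mathcal O_1=\mathcal O_2$, two targets $y_{1,d},y_{2,d}$ enter the state equation only through $g=(\mu_2y_{1,d}+\mu_1y_{2,d})/(\mu_1+\mu_2)$. Our results then apply with this $g$.

- **Open questions.** We do not know whether the upper bound holds without the margin $T_0$. We have not treated configuration (G2) of [7], nonzero potentials or nonzero initial data. As in [7], the equilibrium is unique once $(f,\ell)$ is given, but we do not claim that $f$ determines $\ell$.

## Appendix A. Proof of Lemma 4.1

Let $p$ be a function of Gevrey order $5/4$, supported in $[-1/3,1/3]$, with integral $1$. Its Fourier transform satisfies

$$
|\hat p(s)|\le C\exp\big(|\operatorname{Im}s|/3-|s|^{2/3}\big),\qquad s\in\mathbb C.
$$

Define

$$
D(s)=\frac{\sin(2s/3)}{\pi s}\,\hat p(s),\qquad\tilde m(\omega)=\int_{\xi\in\mathbb R,\ |\xi|\ge\omega_*}\tau D(\tau(\xi-\omega))\,m(\xi)\,d\xi.
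$$

Since $|D(s)|\le C\exp(|\operatorname{Im}s|-|s|^{2/3})$, the function $\tilde m$ is entire and bounded by $Ce^{\tau|\operatorname{Im}\omega|}$. If $C_N$ is large, then for $X\ge\omega_*$,

$$
\int_{|s|\ge\tau X/2}|D(s)|\,ds+e^{-(\tau X/2)^{2/3}}\le Ce^{-c(\tau X)^{2/3}}\le Ce^{-NX^{1/2}}.\tag{A.1}
$$

For real $|\omega|\le2\omega_*$, split the integral at $|\xi|=4\omega_*$ and use (A.1) with $X=\omega_*$. This gives the second estimate.

For real $|\omega|\ge2\omega_*$, estimate (A.1) reduces $\tilde m(\omega)$, up to an acceptable error, to

$$
\frac1{2\pi i}\int_{-\tau|\omega|/2}^{\tau|\omega|/2}\frac{e^{2is/3}-e^{-2is/3}}s\,\hat p(s)\,m(\omega+s/\tau)\,ds.
$$

Indent the path below $s=0$ and separate the two exponentials. Move the first integral to the upper rectangular path of height $3N|\omega|^{1/2}$, and the second to the lower one. On these rectangles, $\omega+s/\tau$ lies in $\Omega(\omega_*,5N/\tau)$. The residue crossed is $m(\omega)$.

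On each new path the integrand is bounded by

$$
C\exp\big(-|\operatorname{Im}s|/3-|s|^{2/3}\big).
$$

The horizontal sides therefore contribute at most $Ce^{-N|\omega|^{1/2}}$, and so do the vertical sides by (A.1). This proves the first estimate. ∎
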